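\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\M}{\mathcal M}
\newcommand{\V}{\mathcal V}
\newcommand{\N}{\mathcal N}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pf}{\noindent{\bf Proof. }}
\newcommand{\epf}{\hfill$\blacksquare$\medskip}
\title{A Cubic Law for the Cost of Finite Memory in Regular One-Sided
LTV Disturbance Rejection with Banded Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how much performance is lost in the linear time-varying (LTV)
problem $\inf_Q\|T_1-T_2QT_3\|$ when the Youla parameter $Q$ remembers only $m$
past samples. Time is discrete, the data $T_i$ have finite memory, and the problem
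is regular: $T_2$ and $T_3^*$ are bounded below. Signals may be infinite
dimensional and no compactness is assumed. For one-sided problems ($T_3=I$),
which include mixed sensitivity, the loss is $O(m^{-3})$, one order better than
the bound given by classical windowing. A single scalar plant of memory two shows
that the exponent cannot be improved. Its optimal controller is unique and has no
fading memory. For the distance from an operator of bandwidth $d$ to the causal
operators, the worst relative loss is of exact order $(d/m)^3$ for
$2\le d\le m$, already among time-invariant systems. For general $T_3$ the
worst-case loss is of exact order $m^{-2}$.
\end{abstract}

\section*{Mathematical Preliminaries and Notation}
\begin{itemize}
\item $\ell^2$ stands for any direct sum $\bigoplus_{t\in\mathbb Z}\mathcal H_t$
of separable Hilbert spaces. The spaces may differ from signal to signal and may
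be zero, so half-lines and finite horizons are included. $P_t$ is the projection
onto times $\le t$. The delay $(Jx)(t)=x(t-1)$ is unitary from
$\bigoplus\mathcal H_t$ onto $\bigoplus\mathcal H_{t-1}$.

\item All operators are linear and bounded, and $A^{-*}=(A^{-1})^*$. The
diagonal $A^{[k]}$ consists of the entries $A_{jt}$ with $j-t=k$. If $U_\alpha$
is multiplication by $e^{it\alpha}$, then
\begin{equation}\label{diag}
A^{[k]}=\frac1{2\pi}\int_0^{2\pi}e^{-ik\alpha}U_\alpha AU_\alpha^*\,d\alpha .
\end{equation}

\item $A$ is \emph{causal} if $A^{[k]}=0$ for $k<0$. It has \emph{bandwidth} $d$
if $A^{[k]}=0$ for $|k|>d$. The causal operators of bandwidth $m$ are said to
have \emph{memory} $m$ and form the space $\M_m$. An operator has \emph{fading
memory} if it lies in the norm closure of $\bigcup_m\M_m$.

\item For $\sigma>1$ put $|A|_\sigma=\sum_k\sigma^{|k|}\|A^{[k]}\|$. This norm is
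submultiplicative and invariant under adjoints. For causal $Q$,
\begin{equation}\label{tail}
\dist(Q,\M_{2m})\le\sigma^{-2m}|Q|_\sigma .
\end{equation}

\item If $A$ is invertible and has bandwidth $d$, then $|A^{-1}|_\sigma\le C_0$
for some $\sigma>1$ and $C_0$ that depend only on $d$ and bounds for $\|A\|$,
$\|A^{-1}\|$ (cf.\ \cite{dms}). Indeed, the $n$th term of
$A^{-1}=\|A\|^{-2}\sum_n(I-A^*A/\|A\|^2)^nA^*$ is geometrically small and has
bandwidth $(2n+1)d$.

\item Every positive invertible $\Xi$ on $\ell^2$ factors as
$\Xi=w^*w=\tilde w\tilde w^*$, where $w,\tilde w$ are causal with causal inverses
\cite{arveson,larson}. We call these \emph{spectral factors}. Now $w=w^{-*}\Xi$,
and $w^{-*}$ has no diagonal of positive index. Hence
$\|w^{[k]}\|\le\|w^{-1}\|\sum_{l\ge k}\|\Xi^{[l]}\|$, and likewise for
$\tilde w$. In particular $w,\tilde w\in\M_d$ when $\Xi$ has bandwidth $d$, and
in general
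\begin{equation}\label{spec}
|w|_\sigma\le\frac{\sigma}{\sigma-1}\,\|w^{-1}\|\,|\Xi|_\sigma .
\end{equation}

\item For an operator polynomial, $\|q\|_\infty=\max_{|z|=1}\|q(z)\|$. The symbol
$\lesssim$ means $\le$ up to a constant factor. The dependence of the constants in
$\lesssim$ and $O(\cdot)$ is specified where they are used.
\end{itemize}

\section{Introduction}
In the operator theoretic approach to robust control, optimal disturbance
rejection for an LTV plant is a distance problem in a nest algebra
\cite{arveson,feintuch,dewilde,ffgk}. An optimal Youla parameter is an infinite
triangular matrix, and must be approximated before it can be used. Djouadi
\cite{djouadi} proposes to optimize over finite triangular sections. He assumes
that the outer factors of the plant are invertible and that the reduced data are
compact, and gives no rate of convergence.

Compactness excludes all nonzero periodic or time-invariant (LTI) data, and a
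finite section switches the controller off after a finite time. For a plant that
runs indefinitely, the natural substitute is a parameter of finite memory. In the
LTI case this is the usual finite impulse response (FIR) approximation.

Available bounds for FIR synthesis decay exponentially in $m$, with constants
taken from the unknown optimal closed loop; see for instance \cite{dean} for
quadratic cost. Fisher, Hug and D\"orfler \cite{fisher} observe that such bounds
deteriorate when the optimal response is slow, and replace FIR parameters by sums
of simple poles. In approximation theory, Peherstorfer \cite{peherstorfer} finds
the asymptotics of a related extremal problem for fixed scalar data. A bound
that is uniform in the data comes from the classical Fej\'er--Korovkin window. It
is of order $m^{-2}$, the saturation order of positive kernels \cite{korovkin}.
We know of no better uniform bound in the literature, even for LTI systems.

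This leaves three questions. Does a plant of finite memory have an optimal
controller of fading memory? For the scalar LTI distance problem it does, and Dini
continuity of the symbol is enough \cite{cj}. What is the true cost of memory $m$?
Does that cost depend on the block structure of the problem?

We answer them for data of finite memory, under the invertibility assumption of
\cite{djouadi}. The first answer is no. The worst-case cost is of order $m^{-3}$
for one-sided problems and of order $m^{-2}$ in general. In each case one explicit
plant attains the order for all $m$. Thus tolerance $\varepsilon$ requires, in the
worst case, memory of order $\varepsilon^{-1/3}$ and $\varepsilon^{-1/2}$
respectively.

The main work is the cubic upper bound. It is suggested by the following
heuristic. A mode of a lossless system that survives for $m$ steps exchanges only
a fraction $1/m$ of its energy with the outside per step. If the window could be
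applied to such modes alone, its cost would fall from $m^{-2}$ to $m^{-3}$. The
proof achieves this effect with an increasing chain of storage functions.

Building a polynomial from a chain of quadratic forms is familiar from quantum
query complexity \cite{bss}. Belovs and Yolcu \cite{by} use a linearly
interpolated chain, and Laneve \cite{laneve} connects that theory with polynomials
on the circle. The contribution here is a chain with cubic error. The passage from
LTV data to a single operator valued interpolation problem follows the reduction
method of \cite{ffgk}.

Section \ref{form} states the problem and Section \ref{helmert} gives the cubic
lower bound. Section \ref{interp} proves the interpolation theorem behind the
upper bounds. It is applied to the distance problem in Section \ref{distance} and
to one-sided problems in Section \ref{mixed}. Section \ref{four} treats general
$T_3$, and Section \ref{concl} concludes.

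\section{Problem formulation}\label{form}
Let $T_1,T_2,T_3$ be causal. We compare
\[
\mu=\inf_{Q\ \rm causal}\|T_1-T_2QT_3\|
\qquad\text{with}\qquad
\mu_m=\inf_{Q\in\M_m}\|T_1-T_2QT_3\| .
\]
The memory constraint is on the Youla parameter. Our examples can be read as
feedforward problems, in which $Q$ is the controller itself. We assume:

\medskip\noindent{\bf (A1)} $T_2$ and $T_3^*$ are bounded below.

\noindent{\bf (B)} $T_1,T_2,T_3\in\M_d$.

\medskip\noindent
Take spectral factors $T_2^*T_2=T_{2o}^*T_{2o}$ and $T_3T_3^*=T_{3o}T_{3o}^*$.
Then $T_{2i}=T_2T_{2o}^{-1}$ is a causal isometry and $T_{3i}=T_{3o}^{-1}T_3$ is a
causal co-isometry. So (A1) is the assumption of the same name in \cite{djouadi}.
The compactness assumption (A2) of that paper is not made.

By the \emph{data bounds} we mean $d$ together with upper bounds for $\|T_i\|$,
$\|T_{2o}^{-1}\|$ and $\|T_{3o}^{-1}\|$. Since $T_{2o},T_{3o}\in\M_d$, the norms
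$|T_{2o}^{-1}|_\sigma$ and $|T_{3o}^{-1}|_\sigma$ are controlled by the data
bounds, for some $\sigma>1$ determined by them.

When the inner factors are unitary, absorbing the outer factors into $Q$ leaves
the distance problem studied in \cite{djouadi}. For that problem we write
\[
\mu(X)=\inf_{Q\ \rm causal}\|X-Q\|,\qquad \mu_m(X)=\dist(X,\M_m).
\]

\section{An Optimal Controller without Fading Memory}\label{helmert}
Consider scalar signals on the times $1,2,\dots$, with standard basis $e_t$ and
unilateral shift $S$. Let $H$ be the infinite form of the Helmert matrix of
statistics \cite{lancaster}:
\[
H_{jt}=-\frac1{\sqrt{j(j-1)}}\quad(t<j),\qquad
H_{jj}=\sqrt{\frac{j-1}{j}},\qquad H_{jt}=0\quad(t>j).
\]
Its first row is zero. The other rows are orthonormal, and a sequence orthogonal
to all of them is constant, hence zero in $\ell^2$. So $H$ is a causal isometry.
With $x_t=e_t-e_{t+1}$, the vector $Hx_t$ is supported on $\{t,t+1\}$. Take
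\begin{equation}\label{plant}
T_1=H^{[0]}+H^{[1]},\qquad T_2=S^2,\qquad T_3=I .
\end{equation}
Both (A1) and (B) hold, with $d=2$. We have $T_1-S^2Q_o=H$ for
$Q_o=S^{*2}(T_1-H)$, which is essentially a running average:
\[
(Q_o\zeta)(j)=\frac{\zeta(1)+\dots+\zeta(j)}{\sqrt{(j+1)(j+2)}} .
\]

\begin{theorem}\label{t1}
For the plant (\ref{plant}), $\mu=1$ and $Q_o$ is the only optimal parameter. For
every $m\ge1$ we have $\dist(Q_o,\M_m)>1/5$, and every causal $Q$ with
$\dist(Q,\M_m)\le1/10$ satisfies
\[
\|T_1-T_2Q\|^2\ge1+\frac1{5400\,m^3}.
\]
\end{theorem}
\pf Let $Q$ be causal, $\gamma=\|T_1-S^2Q\|$ and $\Delta=Q-Q_o$. Then
$(T_1-S^2Q)x_t=Hx_t-S^2\Delta x_t$, and the two terms have disjoint supports. Since
$\|Hx_t\|^2=\|x_t\|^2=2$,
\[
\|\Delta x_t\|^2\le2(\gamma^2-1).
\]
Thus $\gamma\ge1$, and $\mu=1$. By causality
$P_N\Delta e_t=\sum_{s=t}^NP_N\Delta x_s$ for $t\le N$, and the other columns of
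$P_N\Delta$ vanish. Summing the squared norms of the columns gives
\begin{equation}\label{stab}
\|P_N(Q-Q_o)\|^2\le2N^3(\gamma^2-1)\qquad(N\ge1).
\end{equation}
This proves uniqueness.

Now consider the block with rows $2m<j\le3m$ and columns $1\le t\le m$. It
vanishes for every element of $\M_m$. For $Q_o$ it has rank one and squared norm
\[
m\sum_{j=2m+1}^{3m}\frac1{(j+1)(j+2)}=\frac{m^2}{(2m+2)(3m+2)}\ge\frac1{20}.
\]
So $\dist(Q_o,\M_m)>1/5$. If $\dist(Q,\M_m)\le1/10$, the same block shows that
$\|P_{3m}(Q-Q_o)\|\ge1/10$. Apply (\ref{stab}) with $N=3m$.\epf

The example is asymptotically time-invariant, since $T_1-I$ is compact. Compact
data give no better uniform rate either. For a given $m$, replace $T_1$ by the
finite rank operator $P_{3m+2}T_1$. The proof, with $P_{3m+2}H$ and $P_{3m}Q_o$ in
place of $H$ and $Q_o$ and with $t\le3m$, gives $\mu=1$ and the same lower bound.

\section{Interpolation by Operator Polynomials}\label{interp}
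Let $\tau$ be an operator on a Hilbert space $\V$, and let $a,b$ map $\V$ into
other Hilbert spaces. Assume that for some $\kappa\ge1$ and $0<\rho<1$,
\begin{equation}\label{pick}
\|\tau^k\|\le\kappa\rho^k,\qquad
\sum_{k\ge0}\|b\tau^k\eta\|^2\le\sum_{k\ge0}\|a\tau^k\eta\|^2=\|\eta\|^2
\quad(\eta\in\V).
\end{equation}
This is the Pick condition of a Nevanlinna--Pick problem with operator argument,
so $b=\sum f_ka\tau^k$ for some contractive analytic function $f$ \cite{ffgk}. We
need a polynomial solution. All constants in this section depend only on $\kappa$
and $\rho$.

\begin{theorem}\label{t2}
There are $m_0$ and $C_0$, depending only on $\kappa$ and $\rho$, such that under
(\ref{pick}), for every $m\ge m_0$, some operator polynomial
$q(z)=\sum_{k=0}^mq_kz^k$ satisfies
\[
b=\sum_{k=0}^mq_ka\tau^k,\qquad\|q\|_\infty\le1+C_0m^{-3}.
\]
\end{theorem}

We first reduce the theorem to inequalities between quadratic forms. All forms are
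bounded and Hermitian, and $(Z\circ\tau)(\eta)=Z(\tau\eta)$. Fix $L\ge1$ with
$\kappa^2\rho^{2L}\le1/2$.

\begin{lemma}\label{l1}
Assume (\ref{pick}). Let $\varepsilon>0$, let $Z_0=0,Z_1,\dots,Z_N$ be quadratic
forms on $\V$, and put
\[
Y_j(\eta)=\|a\eta\|^2+\varepsilon\|\eta\|^2+Z_j(\tau\eta)-Z_j(\eta).
\]
Suppose that
\begin{equation}\label{chain}
0\le Z_{j+1}-Z_j\le Y_j\quad(0\le j<N),\qquad Y_N(\eta)\ge\|b\eta\|^2 .
\end{equation}
Then $b=\sum q_ka\tau^k$ for a polynomial $q$ of degree less than $N+L$ with
$\|q\|_\infty^2\le1+2L\varepsilon$.
\end{lemma}
\pf Say that $q$ \emph{converts} an operator $v$ defined on $\V$ into
$\sum q_kv\tau^k$. Successive conversions correspond to products of polynomials.
If $\|v'\eta\|\le\|v\eta\|$ for all $\eta$, a constant contraction converts $v$
into $v'$. Choose $v_j$ with $\|v_j\eta\|^2=Y_j(\eta)$.

The polynomial
$\col(I,\sqrt{2\varepsilon}I,\sqrt{2\varepsilon}zI,\dots,\sqrt{2\varepsilon}z^{L-1}I)$
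has squared norm at most $1+2L\varepsilon$. Followed by a constant contraction, it
converts $a$ into $v_0$, because
\[
\sum_{k<L}\|a\tau^k\eta\|^2=\|\eta\|^2-\|\tau^L\eta\|^2\ge\tfrac12\|\eta\|^2.
\]
By (\ref{chain}) we can write $Y_j(\eta)=\|s\eta\|^2+\|s'\eta\|^2$ with
$\|s'\eta\|^2=(Z_{j+1}-Z_j)(\eta)$. Then
$Y_{j+1}(\eta)=\|s\eta\|^2+\|s'\tau\eta\|^2$. So $\diag(I,zI)$, placed between two
constant contractions, converts $v_j$ into $v_{j+1}$. Finally, a constant
contraction converts $v_N$ into $b$.\epf

To construct the forms $Z_j$ we use a lossless realization of the data. Let
\[
y=\Bigl(I-\sum_{k\ge0}\tau^{*k}b^*b\tau^k\Bigr)^{1/2}.
\]
Then $\|y\|\le1$, and (\ref{pick}) gives
\begin{equation}\label{energy}
\|y\eta\|^2+\|b\eta\|^2=\|y\tau\eta\|^2+\|a\eta\|^2 .
\end{equation}
Extend the isometry $(y\tau\eta,a\eta)\mapsto(y\eta,b\eta)$ to a partial isometry
$\left(\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right)$. Its adjoint reverses
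this map. Hence
\begin{equation}\label{coll}
y=Ay\tau+Ba,\qquad A^*y=y\tau-C^*b,\qquad B^*y=a-D^*b .
\end{equation}
The four blocks are contractions, and $AA^*+BB^*\le I$. Fix the constants
\[
\theta=\frac{1+\rho}2,\qquad c=\frac{\theta(1-\theta)}6,\qquad
\lambda=\frac{(1-\theta)^2}{288},
\]
and define, for integers $t\ge0$,
\[
G=\sum_{k\ge0}\theta^{2k}A^kBB^*A^{*k},\qquad
W_t=(I+\lambda tG)^{-1},\qquad
\Lambda_t=\sum_{k\ge0}A^kW_ty\tau^k .
\]
Since $BB^*\le I-AA^*$, a telescoping sum gives $0\le G\le I$. The Gramian $G$
measures how strongly a state is coupled to the input, and $W_t$ selects the
states whose coupling is of order $1/t$ or less. We use the forms
\[
e(\eta)=\|a\eta\|^2+\|b\eta\|^2,\qquad g(\eta)=\langle Gy\eta,y\eta\rangle,\qquad
\varphi_t(\eta)=\re\langle\Lambda_t\eta,y\eta\rangle .
\]

\begin{lemma}\label{l2}
For all $\eta\in\V$ and $t\ge1$,
\begin{gather}
c\,(g\circ\tau-g)\ge48\lambda g-e/2,\label{fast}\\
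\varphi_t(\eta)-\varphi_t(\tau\eta)\ge
\|y\eta\|^2-\lambda t\,g(\eta)-\|\Lambda_t\tau\eta\|\,\|b\eta\|,\label{slow}\\
t\|\Lambda_t\|^2\lesssim1,\qquad
\sum_{l\ge1}l^{-2}\bigl\|\bigl(l^2\Lambda_l-(l-1)^2\Lambda_{l-1}\bigr)\eta\bigr\|^2
\lesssim\|\eta\|^2 .\label{square}
\end{gather}
\end{lemma}
\pf From $G=BB^*+\theta^2AGA^*$ and (\ref{coll}),
\[
g(\eta)=\|(a-D^*b)\eta\|^2+\theta^2\|G^{1/2}(y\tau-C^*b)\eta\|^2 .
\]
The first term is at most $2e(\eta)$. To the second apply
$\|x+x'\|^2\le\|x\|^2/\theta+\|x'\|^2/(1-\theta)$. This gives
$g\le\theta\,g\circ\tau+3e/(1-\theta)$, which rearranges to (\ref{fast}).

Next, $\Lambda_t=W_ty+A\Lambda_t\tau$. Together with (\ref{coll}) this yields
\[
\varphi_t(\eta)=\langle W_ty\eta,y\eta\rangle+\varphi_t(\tau\eta)
-\re\langle\Lambda_t\tau\eta,C^*b\eta\rangle .
\]
Since $W_t\ge I-\lambda tG$, we obtain (\ref{slow}).

Iterating the first equation in (\ref{coll}) gives
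\[
y=\sum_{k\ge0}A^kBa\tau^k=\row(\theta^kA^kB)\,\col(\theta^{-k}a\tau^k).
\]
The row times its adjoint is $G$. The column has norm $O(1)$, since $\rho<\theta$.
By polar decomposition of the row, $y=G^{1/2}\tilde y$ with
$\|\tilde y\|\lesssim1$. As $\|W_tG^{1/2}\|^2\le1/(4\lambda t)$ and
$\sum\|\tau^k\|\lesssim1$, the first bound in (\ref{square}) follows.

For $x\ge0$ we have
\[
0\le\frac{l^2}{1+\lambda lx}-\frac{(l-1)^2}{1+\lambda(l-1)x}\le\frac{2l}{1+\lambda lx},
\qquad\sum_{l\ge1}\frac{x}{(1+\lambda lx)^2}\le\frac1\lambda .
\]
The spectral theorem for $G$ therefore gives
\[
\sum_{l\ge1}l^{-2}\bigl\|\bigl(l^2W_l-(l-1)^2W_{l-1}\bigr)y\eta\bigr\|^2
\le\frac4\lambda\|\tilde y\eta\|^2 .
\]
Apply this to each $\tau^k\eta$ and sum over $k$ by Minkowski's inequality, using
$\|A^k\|\le1$. This proves the second bound.\epf

\noindent{\bf Proof of Theorem \ref{t2}.}
Let $n\ge1$. We verify (\ref{chain}) with $N=2n$ and $\varepsilon=O(n^{-3})$.

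\emph{The chain.} Put $u_j=j^3/(2n^3)$ for $0\le j\le n$, and $u_j=1-u_{2n-j}$ for
$n\le j\le2n$. Let
\[
t_j=\min(j,2n-j),\quad\delta_j=u_j-u_{j-1},\quad p_j=u_j(1-u_j),\quad
h_j=\frac{12t_j^2}{n^3},\quad\beta_j=h_j\Lambda_{t_j}.
\]
For $1\le j\le2n$ we have $\{t_{j-1},t_j\}=\{l-1,l\}$ for some $1\le l\le n$, and
each $l$ occurs twice. With this $l$,
\begin{equation}\label{clock}
\frac{l^2}{2n^3}\le\delta_j\le\frac{3l^2}{2n^3},\qquad
|p_j-p_{j-1}|\le\delta_j,\qquad p_j\ge\frac{t_j^3}{4n^3}.
\end{equation}
Define
\begin{align*}
r_j(\eta)&=\sum_{i=1}^j\frac{\|(\beta_i-\beta_{i-1})\eta\|^2}{2\delta_i},\\
Z_j(\eta)&=u_j\|y\eta\|^2+c\,p_j\,g(\eta)-h_j\varphi_{t_j}(\eta)+r_j(\eta).
\end{align*}
Then $Z_0=0$. By (\ref{square}) and (\ref{clock}),
\begin{equation}\label{rem}
0\le r_j(\eta)\le r_{2n}(\eta)\lesssim n^{-3}\|\eta\|^2 .
\end{equation}

\emph{The increments.} Completing the square gives
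\[
(Z_j-Z_{j-1})(\eta)=\frac{\delta_j}2\|y\eta\|^2+c(p_j-p_{j-1})g(\eta)
+\frac{\|\delta_jy\eta-(\beta_j-\beta_{j-1})\eta\|^2}{2\delta_j}.
\]
Since $c\le1/2$ and $0\le g(\eta)\le\|y\eta\|^2$, the first term on the right
dominates the absolute value of the second. Hence
\begin{equation}\label{incr}
0\le(Z_j-Z_{j-1})(\eta)\le2\delta_j\|y\eta\|^2+2r_{2n}(\eta).
\end{equation}

\emph{The forms $Y_j$.} By (\ref{energy}),
\begin{multline}\label{Yj}
Y_j(\eta)=\varepsilon\|\eta\|^2+(1-u_j)\|a\eta\|^2+u_j\|b\eta\|^2
+c\,p_j\bigl(g(\tau\eta)-g(\eta)\bigr)\\
+h_j\bigl(\varphi_{t_j}(\eta)-\varphi_{t_j}(\tau\eta)\bigr)+r_j(\tau\eta)-r_j(\eta).
\end{multline}
Let $0<j<2n$ and $t=t_j$. The second and third terms add up to at least
$p_je(\eta)$. By (\ref{fast}) and (\ref{slow}),
\begin{multline*}
Y_j(\eta)\ge\varepsilon\|\eta\|^2-r_{2n}(\eta)+h_j\|y\eta\|^2
+\lambda(48p_j-th_j)\,g(\eta)\\
+\frac{p_j}2\|b\eta\|^2-h_j\|\Lambda_t\tau\eta\|\,\|b\eta\| .
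\end{multline*}
Here $48p_j\ge th_j$ by (\ref{clock}). The last two terms add up to at least
\[
-\frac{h_j^2}{2p_j}\|\Lambda_t\tau\eta\|^2\ge-\frac{288\,t}{n^3}\|\Lambda_t\tau\eta\|^2
\ge-O(n^{-3})\|\eta\|^2,
\]
by (\ref{square}). Also $2\delta_{j+1}\le3(t+1)^2/n^3\le h_j$. Combining these
bounds with (\ref{rem}) and (\ref{incr}), we get
\[
Y_j(\eta)-(Z_{j+1}-Z_j)(\eta)\ge\bigl(\varepsilon-O(n^{-3})\bigr)\|\eta\|^2 .
\]
The same holds for $j=0$, because $Y_0(\eta)\ge\varepsilon\|\eta\|^2$ and
$2\delta_1=n^{-3}$. For $j=2n$, (\ref{Yj}) gives
$Y_{2n}(\eta)\ge\|b\eta\|^2+\varepsilon\|\eta\|^2-r_{2n}(\eta)$.

So (\ref{chain}) holds when $\varepsilon$ is a large enough constant times
$n^{-3}$. Take $m_0=L+1$ and $n=\lfloor(m-L+1)/2\rfloor$, and apply
Lemma \ref{l1}.\epf

\section{Time-Varying Interpolation and the Distance Problem}\label{distance}
Theorem \ref{t2} has the following LTV form. No decay is required of $F$.

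\begin{lemma}\label{l3}
Let $\Theta$ be a causal unitary with $|\Theta|_\sigma\le\kappa$, and let $F$ be a
causal contraction with the same output space. For $m\ge m_0$ there is
$F'\in\M_m$ such that $\Theta^*(F'-F)$ is causal and $\|F'\|\le1+C_0m^{-3}$. Here
$m_0$ and $C_0$ depend only on $\sigma$ and $\kappa$.
\end{lemma}
\pf Let $\N_t=(I-P_{t-1})\ell^2$ and $\V_t=\N_t\ominus\Theta\N_t$. For $v\in\V_t$
we have $v=\Theta P_{t-1}\Theta^*v$. Hence
\[
\|(I-P_{t+k-1})v\|\le\sum_{l>k}\|\Theta^{[l]}\|\,\|v\|\le\kappa\sigma^{-k}\|v\| .
\]
Moreover $I-P_t$ maps $\V_t$ into $\V_{t+1}$, since
$\Theta\N_{t+1}\subset\N_{t+1}\cap\Theta\N_t$. On the external direct sum
$\V=\bigoplus_t\V_t$ define
\[
(\tau\eta)_{t+1}=(I-P_t)\eta_t,\qquad(a\eta)(t)=\eta_t(t),\qquad
(b\eta)(t)=(F^*\eta_t)(t).
\]
Then $(a\tau^k\eta)(t+k)=\eta_t(t+k)$. Since $F$ is causal, also
$(b\tau^k\eta)(t+k)=(F^*\eta_t)(t+k)$. Thus (\ref{pick}) holds with
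$\rho=1/\sigma$. Take $q$ from Theorem \ref{t2}, and define $F'\in\M_m$ by
\[
F'^*=\sum_{k=0}^mq_k^{[-k]}
=\frac1{2\pi}\int_0^{2\pi}U_\alpha\,q(e^{i\alpha})\,U_\alpha^*\,d\alpha .
\]
The second expression, which follows from (\ref{diag}), shows that
$\|F'\|\le\|q\|_\infty$.

Apply $b=\sum q_ka\tau^k$ to an element of $\V$ whose only nonzero component is
$v\in\V_t$, and evaluate at time $t$. The result is $(F^*v)(t)=(F'^*v)(t)$. So if
$\zeta$ is supported at time $t$, then $(F'-F)\zeta$ lies in $\N_t$ and is
orthogonal to $\V_t$. It therefore lies in $\Theta\N_t$. This says that
$\Theta^*(F'-F)$ is causal.\epf

For the distance problem we obtain the sharp dependence on both parameters.

\begin{theorem}\label{t3}
There are absolute constants $c_0,C_0>0$ with the following properties.
\begin{itemize}
\item[i)] If $X$ has bandwidth $d\ge1$ and $m\ge d$, then
$\mu_m(X)\le\bigl(1+C_0(d/m)^3\bigr)\mu(X)$.
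\item[ii)] If $2\le d\le m$, there is a scalar LTI operator $X$ of bandwidth $d$
with $\mu_m(X)\ge\bigl(1+c_0(d/m)^3\bigr)\mu(X)>0$.
\end{itemize}
\end{theorem}
\pf i) Let $\gamma>\mu(X)$, and choose a causal $Q_0$ such that
$E=(X-Q_0)/\gamma$ is a contraction. Group the times into blocks of length $d$, and
let $m'=\lfloor m/d\rfloor\ge m/(2d)$. On the block time axis $\mathbf J=J^d$ is
the unit delay and $F=\mathbf JE$ is causal.

Apply Lemma \ref{l3} on that axis with $\Theta=\mathbf J^2$, for which the
constants are absolute. We get $F'$ of block memory $m'$ and norm at most
$1+O(m'^{-3})$, whose block diagonals $0$ and $1$ are those of $F$. If $m'<m_0$,
take for $F'$ the sum of these two diagonals, which has norm at most $2$.

Put $E'=\mathbf J^{-1}F'$. Then $E-E'$ is strictly block lower triangular, hence
causal on the original axis. Also $E'^{[k]}=0$ for $k\ge m'd$. Therefore
\[
Q=X-\gamma E'=Q_0+\gamma(E-E')\in\M_m,\qquad\|X-Q\|=\gamma\|F'\|.
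\]
Let $\gamma\downarrow\mu(X)$.

ii) Let $k=\lfloor d/2\rfloor$, $n=\lfloor m/k\rfloor+2$ and $r=\sqrt{n/(n+1)}$.
Take
\[
X=rJ^{-2k}+(1-r^2)J^{-k}.
\]
The inner function $(r+z)/(1+rz)$ begins with $r+(1-r^2)z$, so $0<\mu(X)\le1$.

Let $Q\in\M_m$. A weak operator cluster point of the averages
$N^{-1}\sum_{l<N}J^{-l}QJ^l$ is LTI, lies in $\M_m$, and is no farther from $X$. So
we may take $Q$ to be a polynomial in $J$. Averaging its symbol over rotations by
$k$th roots of unity, we may take it to be a polynomial in $J^k$. This gives a
polynomial $p(z)=r+(1-r^2)z+\cdots$ of degree at most $n$ with
$\|p\|_\infty\le\|X-Q\|$.

Write $(1+rz)p(z)=r+z+\psi(z)$, where $\psi$ involves only $z^2,\dots,z^{n+1}$. By
Parseval's identity, $\|\psi\|_2^2\le(1+r^2)(\|p\|_\infty^2-1)$. Evaluating at
$z=-1/r$ and using the Cauchy--Schwarz inequality gives
\[
r^{-2}(1-r^2)^2=|\psi(-1/r)|^2\le n\,r^{-2n-2}\|\psi\|_2^2 .
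\]
Since $r^{-2n}<3$, it follows that $\|p\|_\infty^2\ge1+\frac16(n+1)^{-3}$. Finally,
$n+1\le6m/d$.\epf

The averaging over time shifts also shows that for LTI data the parameter in i)
can be chosen LTI. This gives a polynomial version of the Carath\'eodory--Fej\'er
theorem. Let $f$ be an operator valued analytic function on the disc with
$\|f\|_\infty\le1$, and let $m\ge2d$. Then some polynomial of degree at most $m$
and norm at most $1+O((d/m)^3)$ has the same first $d$ Taylor coefficients as $f$.
To see this, apply i) with memory $m-d$ to the symbol
$z^{-d}(f_0+\dots+f_{d-1}z^{d-1})$. By ii), the order is sharp for $d\ge2$.

\section{One-Sided Problems and Mixed Sensitivity}\label{mixed}
We return to the original parameter, with the outer factors in place. Let $T_3=I$.
The operator $T_2$ need not be onto. In particular, the mixed sensitivity problem
of \cite{djouadi}, with $T_1=\col(W,0)$ and $T_2=\col(W,V)P$, is covered when
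$W,V,P$ have finite memory and $T_2$ is bounded below. No gap is required between
$\mu$ and the noncausal optimum.

\begin{theorem}\label{t4}
Assume (A1), (B) and $T_3=I$. Then
\[
\mu_m\le\mu+C_0m^{-3}\qquad(m\ge1),
\]
where $C_0$ depends only on the data bounds. For the plant (\ref{plant}),
$\mu_m-\mu$ is of exact order $m^{-3}$.
\end{theorem}
\pf All constants depend only on the data bounds. Put $X=T_{2i}^*T_1$ and
$\Omega=T_1-T_{2i}X$. For every $Q$ and $\zeta$,
\begin{equation}\label{pyth}
\|(T_1-T_2Q)\zeta\|^2=\|(X-T_{2o}Q)\zeta\|^2+\|\Omega\zeta\|^2 .
\end{equation}
In particular $\|\Omega\|\le\mu$.

We first find a causal unitary that makes $X$ causal. The operator
$M=J^dT_{2o}^*$ is invertible and lies in $\M_d$. Take a spectral factor
$MM^*=M_oM_o^*$, so that $M_o\in\M_d$. Then $\Theta=M_o^{-1}M$ is a causal unitary,
and
\[
\Theta X=M_o^{-1}(J^dT_2^*)T_1
\]
is causal. For some $\sigma>1$ determined by the data bounds, the operators
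$T_{2o}^{-1}$, $X$, $\Omega$ and $\Theta$ all have $|\cdot|_\sigma\lesssim1$.

Let $\gamma=\mu+m^{-3}$. Then $\gamma^2I-\Omega^*\Omega\ge m^{-6}I$. Take a
spectral factor $w^*w=\gamma^2I-\Omega^*\Omega$. We have $\|w^{-1}\|\le m^3$, so
$|w|_\sigma\lesssim m^3$ by (\ref{spec}). Choose a causal $Q_0$ with
$\|T_1-T_2Q_0\|\le\gamma$. By (\ref{pyth}),
\[
F=\Theta(X-T_{2o}Q_0)w^{-1}
\]
is a causal contraction. For $m\ge m_0$ take $F'$ from Lemma \ref{l3}, and set
\[
Q_1=T_{2o}^{-1}(X-\Theta^*F'w)=Q_0+T_{2o}^{-1}\Theta^*(F-F')w .
\]
The second expression shows that $Q_1$ is causal. The first, with (\ref{pyth}),
gives
\[
\|(T_1-T_2Q_1)\zeta\|^2=\|F'w\zeta\|^2+\|\Omega\zeta\|^2
\le\bigl(1+O(m^{-3})\bigr)\gamma^2\|\zeta\|^2 .
\]
Since $|F'|_\sigma\lesssim\sigma^m$, the first expression also gives
$|Q_1|_\sigma\lesssim m^3\sigma^m$. By (\ref{tail}),
$\dist(Q_1,\M_{2m})\lesssim m^3\sigma^{-m}$. Hence $\mu_{2m}\le\mu+O(m^{-3})$.

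As $\mu_m$ is nonincreasing and at most $\|T_1\|$, the bound follows for all
$m\ge1$. The last assertion follows from Theorem \ref{t1}.\epf

Taking adjoints and reversing time gives the same bound for the filtering
problem, in which $T_2=I$ and $T_3$ is general.

\section{The Two-Sided Problem}\label{four}
The restriction to one-sided problems cannot be dropped. With $H$ and $S$ as in
Section \ref{helmert}, let $V=(I-S)/2$ and $R=(I+S)/2$. Then
\[
VR=RV,\qquad V^*V+R^*R=I,\qquad VV^*+RR^*\le I .
\]
Consider the plant
\begin{equation}\label{plant2}
T_1=\begin{pmatrix}0&HV\\SV^*&SR^*\end{pmatrix},\qquad
T_2=\begin{pmatrix}I\\0\end{pmatrix},\qquad T_3=\begin{pmatrix}I&0\end{pmatrix}.
\end{equation}
It satisfies (A1). Since $HVe_t=Hx_t/2$, it also satisfies (B) with $d=1$. The
example shows that for general problems the classical window is already optimal in
order.

\begin{theorem}\label{t5}
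Under (A1) and (B), $\mu_m\le\mu+C_0m^{-2}$ for $m\ge1$, where $C_0$ depends only
on the data bounds. For the plant (\ref{plant2}), $\mu=1$ and
\[
\mu_m^2\ge1+\frac1{72\,m^2}\qquad(m\ge1).
\]
\end{theorem}
\pf \emph{Upper bound.} Let
\[
\mathbf X=\col(T_{2i}^*,\,I-T_{2i}T_{2i}^*)\;T_1\;\row(T_{3i}^*,\,I-T_{3i}^*T_{3i}).
\]
The column is an isometry and the row is a co-isometry, so
\[
\|T_1-T_2QT_3\|=\|\mathbf X-\diag(T_{2o}QT_{3o},0)\| .
\]
Let $\xi\in\ell^2(\mathbb Z)$ be the unit vector proportional to
$\sin(\pi j/(m+2))$ on $1\le j\le m+1$ and zero elsewhere. Put
$\omega_k=\langle J^k\xi,\xi\rangle$ and $\Phi(A)=\sum_k\omega_kA^{[k]}$. By
(\ref{diag}), $\Phi(A)$ is an average of the operators $U_\alpha AU_\alpha^*$ with
probability density $|\hat\xi|^2$. So $\Phi$ is contractive. Also $\omega_k=0$ for
$|k|>m$, and
\[
0\le1-\omega_k=\tfrac12\|J^k\xi-\xi\|^2\le\tfrac12k^2\|J\xi-\xi\|^2\lesssim k^2/m^2 .
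\]
Since $|\mathbf X|_\sigma\lesssim1$, we get
$\|\Phi(\mathbf X)-\mathbf X\|\lesssim m^{-2}$.

Let $Q_0$ be causal with cost at most $\mu+m^{-2}$. Then
$Q_1=T_{2o}^{-1}\Phi(T_{2o}Q_0T_{3o})T_{3o}^{-1}$ is causal, has cost at most
$\mu+O(m^{-2})$, and satisfies $|Q_1|_\sigma\lesssim\sigma^m$. Conclude by
(\ref{tail}), as in Theorem \ref{t4}.

\emph{Lower bound.} For $Q=HR$ the closed loop is
\[
\begin{pmatrix}H&0\\0&S\end{pmatrix}\begin{pmatrix}-R&V\\V^*&R^*\end{pmatrix}.
\]
The second factor times its adjoint is $\diag(RR^*+VV^*,I)$. So $\mu\le1$.

Now let $Q$ have cost $\gamma$. Its closed loop maps the vector $(Vv,Rv)$, of norm
$\|v\|$, to $((HR-Q)Vv,\,Sv)$. Hence $\mu=1$ and
\begin{equation}\label{test}
\|(HR-Q)Vv\|^2\le(\gamma^2-1)\|v\|^2 .
\end{equation}
Take $v(t)=\min(t/m,1)$ for $1\le t\le3m$, and $v(t)=0$ afterwards. Then
$\|v\|^2\le3m$. The signal $Vv$ equals $1/(2m)$ on $[1,m]$ and vanishes on
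$(m,3m]$. If $Q\in\M_m$, it follows that $QVv$ vanishes on $(2m,3m]$.

On the other hand, $P_{3m}RVv$ is supported on $[1,m+1]$ and its entries sum to
$1/2$. So $(HRVv)(j)=-1/(2\sqrt{j(j-1)})$ for $2m<j\le3m$. The left side of
(\ref{test}) is therefore at least
$\frac14\bigl(\frac1{2m}-\frac1{3m}\bigr)=\frac1{24m}$.\epf

\section{Conclusion}\label{concl}
For discrete time LTV data of finite memory with invertible outer factors,
restricting the Youla parameter to memory $m$ costs $O(m^{-3})$ in one-sided
problems and $O(m^{-2})$ in general. Both orders are attained by fixed plants with
at most two channels. The constants involve only bounds on the plant, and not the
optimal closed loop or the dimension of the signals. So the optimal value can be
approached at a known rate without the compactness assumed in \cite{djouadi}. The
optimal parameter itself need not be approachable, since it can be unique and lie
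at a fixed distance from every operator of finite memory.

One case is settled here only up to a logarithm. If $|X|_\sigma<\infty$ but $X$ is
not banded, truncating $X$ at a bandwidth of order $\log m$ and applying
Theorem \ref{t3} gives $\mu_m(X)-\mu(X)=O(m^{-3}\log^3m)$. We do not know whether
the logarithm can be removed for all such $X$. The best constants in
Theorem \ref{t3} also remain to be found.

\footnotesize
\begin{thebibliography}{99}
\bibitem{arveson} W. Arveson, Interpolation problems in nest algebras,
\emph{J. Funct. Anal.} 20 (1975), 208--233.
\bibitem{bss} H. Barnum, M. Saks and M. Szegedy, Quantum query complexity and
semi-definite programming, \emph{Proc. 18th IEEE Conf. Computational Complexity}
(2003), 179--193.
\bibitem{by} A. Belovs and D. Yolcu, One-way ticket to Las Vegas and the quantum
adversary, arXiv:2301.02003.
\bibitem{cj} L. Carleson and S. Jacobs, Best uniform approximation by analytic
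functions, \emph{Ark. Mat.} 10 (1972), 219--229.
\bibitem{dean} S. Dean, H. Mania, N. Matni, B. Recht and S. Tu, On the sample
complexity of the linear quadratic regulator, arXiv:1710.01688.
\bibitem{dms} S. Demko, W. F. Moss and P. W. Smith, Decay rates for inverses of band
matrices, \emph{Math. Comp.} 43 (1984), 491--499.
\bibitem{dewilde} P. Dewilde and A.-J. van der Veen, \emph{Time-Varying Systems and
Computations}, Kluwer, 1998.
\bibitem{djouadi} S. M. Djouadi, Optimal disturbance rejection and robustness for
infinite dimensional LTV systems, arXiv preprint, July 2012.
\bibitem{feintuch} A. Feintuch, \emph{Robust Control Theory in Hilbert Space},
Springer, 1998.
\bibitem{fisher} M. W. Fisher, G. Hug and F. D\"orfler, Approximation by simple
poles, Parts I and II, arXiv:2207.03982 and arXiv:2203.16765.
\bibitem{ffgk} C. Foias, A. E. Frazho, I. Gohberg and M. A. Kaashoek, \emph{Metric
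Constrained Interpolation, Commutant Lifting and Systems}, Birkh\"auser, 1998.
\bibitem{korovkin} P. P. Korovkin, \emph{Linear Operators and Approximation Theory},
Hindustan Publishing, 1960.
\bibitem{lancaster} H. O. Lancaster, The Helmert matrices, \emph{Amer. Math. Monthly}
72 (1965), 4--12.
\bibitem{laneve} L. Laneve, An adversary bound for quantum signal processing,
arXiv:2506.20484.
\bibitem{larson} D. R. Larson, Nest algebras and similarity transformations,
\emph{Ann. of Math.} 121 (1985), 409--427.
\bibitem{peherstorfer} F. Peherstorfer, On some classical problems concerning
$L_\infty$-extremal polynomials with constraints, arXiv:1001.0469.
\end{thebibliography}
\end{document}
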